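# Tuning the Gamma Prior on Unreplicated Poisson Counts—How Far Ahead Can We Predict?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Poisson source can be modelled from one count by Bayesian averaging under a gamma prior, but the quality of the model depends on the hyperparameters. We ask how closely one can compete with the best gamma prior when $n$ sources have each been counted once, and their counts are to be predicted in a window $s$ times as long. With no assumption on the rates, the minimax excess Kullback–Leibler divergence per source is $n^{-\min(1,2/s)}$, up to logarithmic factors. The parametric rate thus survives up to $s=2$, twice the Good–Toulmin horizon. Fitting the hyperparameters on held-out sources cannot achieve this for $s>1$, and type II maximum likelihood has unbounded excess divergence for every $s$. The optimal rate is attained by an explicit model that lies slightly outside the gamma family.

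**Keywords:** Poisson distribution; unreplicated data; empirical Bayes; expected Kullback–Leibler divergence; minimax regret

## 1. Introduction

Count experiments often record many sources, such as genes or photon streams, with only one count per source. Audic and Claverie [2] model a second count by averaging Poisson distributions under a flat prior. Tiňo [1] extended this to gamma priors and showed that an exponential prior helps at low rates, at a cost that grows linearly at high rates. In his last experiment, both hyperparameters are fitted to the pooled counts by type II maximum likelihood. The improvement is slight, and one would like to know whether the fitting method or the lack of replicates is the obstacle. We study two questions:

1. Can unreplicated counts yield a model that is nearly as good as the gamma prior we would choose if we knew all the rates?
2. How does the answer depend on the length $s$ of the predicted window, measured in units of the observed one?

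Earlier work on simultaneous Poisson prediction mostly takes a fixed prior as the benchmark. Komaki [3] and Li and Komaki [4] dominate the Jeffreys prior by shrinkage priors. Closest to our setting, Li [5] dominates it by fitting the rate of a gamma prior whose shape is fixed at $1/2$. Comparisons with the best conjugate prior are available for Gaussian prediction [6,7] and for point estimation under squared loss [8]. We know of no regret rate for Poisson prediction against the whole gamma family.

The difficulty is that the best shape depends on how the sources would behave at a total exposure $1+s$ that was never observed. This is the extrapolation problem of Good and Toulmin [9,10]. For the number of unseen species, the optimal normalized squared error is $n^{-\min(1,2/(1+s))}$ up to logarithms [11]. We show that this exponent also limits held-out fitting of hyperparameters, but that prediction has the better exponent $\min(1,2/s)$. Whatever makes the best shape hard to estimate also makes the gamma model slightly wrong, and a predictor can profit from that.

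Section 2 sets up the problem and examines type II maximum likelihood. Lower bounds are proved in Section 3. Section 4 constructs our model and Section 5 bounds its divergence. Section 6 concludes, and Appendix A contains the fluctuation estimates.

## 2. Many Single Counts—Gamma Prior and Type II Maximum Likelihood

### 2.1. Regret against the Best Gamma Prior

Let $P(\cdot|\lambda)$ be the Poisson distribution with mean $\lambda$. We observe independent counts $X_i\sim P(\cdot|\lambda_i)$, $i=1,\dots,n$, and wish to model future counts $Y_i\sim P(\cdot|s\lambda_i)$. Throughout, $T=1+s$, logarithms are natural, $\Lambda=\log n$, and $\langle\cdot\rangle$ denotes the average over $i$. The positive constants $c,C$ depend only on $s$, unless stated otherwise.

The gamma prior with shape $\alpha>0$ and rate $\beta\ge0$ gives the model

$$P_G(y|x,\alpha,\beta)=\frac{\Gamma(x+y+\alpha)}{y!\,\Gamma(x+\alpha)}\,\frac{(1+\beta)^{x+\alpha}s^y}{(T+\beta)^{x+y+\alpha}}.$$

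For $s=1$ this is the model of [1], and $(\alpha,\beta)=(1,0)$ gives the model of [2].

A *predictor* $Q$ assigns to each source a distribution $Q_i$ that may depend on all of $X=(X_1,\dots,X_n)$. Its regret is

$$\mathrm{Reg}(Q,\lambda)=\big\langle E\,D_{KL}[P(\cdot|s\lambda_i)\|Q_i]\big\rangle-\inf_{\alpha,\beta}\big\langle E\,D_{KL}[P(\cdot|s\lambda_i)\|P_G(\cdot|X_i,\alpha,\beta)]\big\rangle .$$

We study $\mathcal R_n(s)=\inf_Q\sup_{\lambda\in(0,\infty)^n}\mathrm{Reg}(Q,\lambda)$.

### 2.2. Two Standard Tools

Let $N_i(t)$ be a Poisson process of rate $\lambda_i$ with $N_i(1)=X_i$ and $N_i(T)=X_i+Y_i$. Put $\ell(\mu,d)=\mu\log(\mu/d)-\mu+d$.

Take positive functions $\delta_t(y)$, possibly depending on $X$, of at most linear growth in $y$. Start a birth process at $X_i$, with rate $\delta_t(y)/t$ in state $y$, and let $Q_i$ be the law of its number of jumps in $(1,T]$. Then

$$D_{KL}[P(\cdot|s\lambda_i)\|Q_i]\le\int_1^T E\big[\ell\big(t\lambda_i,\delta_t(N_i(t))\big)\,\big|\,X\big]\frac{dt}{t},\tag{1}$$

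because the right side is the divergence between the path laws. For $\delta_t(y)=t(y+\alpha)/(t+\beta)$ we get $Q_i=P_G$, and equality holds since the likelihood ratio depends only on the endpoint (see [12,13]). Jensen's inequality gives $E\,\ell(\mu,N+1)\le1$ for $N\sim P(\cdot|\mu)$. The flat prior therefore has expected divergence at most $\log T$ at all rates.

We also need the Laguerre polynomials $L_y$, which are orthonormal for $e^{-u}du$ on $(0,\infty)$, and the Bessel function $J(v)=J_0(2\sqrt v)=1-v+\cdots$. For nonnegative arguments, $|J|\le1$, $|J''|\le1$ and $|L_y(u)|\le e^{u/2}$. Moreover [14],

$$\sum_y L_y(u)\frac{a^y}{y!}=e^aJ(au),\qquad\int_0^\infty pe^{-pu}L_y(u)\,du=(1-1/p)^y,\tag{2}$$

$$\int_0^\infty J(\xi\lambda)\,\frac{p^{y+1}\lambda^ye^{-p\lambda}}{y!}\,d\lambda=e^{-\xi/p}L_y(\xi/p).\tag{3}$$

### 2.3. Type II Maximum Likelihood vs. the Flat Prior

Type II maximum likelihood chooses $(\alpha,\beta)$ to maximize

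$$\prod_{i=1}^n\frac{\Gamma(x_i+\alpha)}{x_i!\,\Gamma(\alpha)}\frac{\beta^\alpha}{(1+\beta)^{x_i+\alpha}}.$$

One bright source is enough to spoil it.

**Theorem 1** *Fix $n\ge2$ and $s>0$, and let $\lambda_1=\dots=\lambda_{n-1}=1$. As $\lambda_n\to\infty$, the regret of $P_G$ with type II maximum likelihood hyperparameters tends to infinity. This holds however the fit is defined when no maximizer exists.*

Proof: Fix $x_1=0$ and $x_2,\dots,x_{n-1}$, and let $x_n=m\to\infty$. Here constants may depend on all the fixed quantities. At $\alpha=1/\log m$, $\beta=1/m$, the likelihood is at least $c\,m^{-1}(\log m)^{-n}$.

For given $\alpha$ the best $\beta$ is $\alpha/\langle x\rangle$. The first factor then equals $(1+\langle x\rangle/\alpha)^{-\alpha}$, which decreases in $\alpha$. So the likelihood is at most $Cm^{-2}$ for $\alpha\ge2$. For $0<a\le\alpha\le2$, the first factor is at most $Cm^{-a}$ and the last is at most $Cm^{\alpha-1}\beta^\alpha\le C/m$. The likelihood vanishes as $\alpha\to0$, so a maximizer exists for large $m$, and its shape tends to zero.

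It follows that $P_G(0|0,\alpha,\beta)\ge T^{-\alpha}\to1$, and the divergence for the first source tends to infinity. Fatou's lemma gives the same for its expectation. The benchmark stays at most $\log T$. □

## 3. Limits of Learning from Unreplicated Counts

Call a predictor *held-out fitted* if $Q_i=P_G(\cdot|X_i,\hat\alpha_i,\hat\beta_i)$, where $(\hat\alpha_i,\hat\beta_i)$ is any function of the other $n-1$ counts. Our lower bounds use oscillating perturbations of a gamma prior, an idea taken from [11,15].

**Theorem 2** *For every $s>0$ and all large $n$,*

$$\mathcal R_n(s)\ge c\,\max\big\{n^{-1},\ n^{-2/s}(\log n)^{-4-10/s}\big\}.$$

*Every held-out fitted predictor satisfies $\sup_\lambda\mathrm{Reg}(Q,\lambda)\ge c\,n^{-2/(1+s)}(\log n)^{-6}$.*

Proof: Draw a fair sign $\sigma$, and then draw the rates independently from a density $p_\sigma$. Put $H_\sigma(\alpha,\beta)=-E_\sigma\log P_G(Y_1|X_1,\alpha,\beta)$. The source entropies cancel in the regret, so

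$$\sup_\lambda\mathrm{Reg}(Q,\lambda)\ge\langle-E\log Q_i(Y_i)\rangle-\tfrac12(\inf H_++\inf H_-).\tag{4}$$

First let $p_\sigma$ be exponential with rate $\beta_\sigma=1+\sigma/(2\sqrt n)$. The right side of (4) is then at least $I(\sigma;Y_1|X)$. Given $X_1=0$, the two probabilities $(1+\beta_\sigma)/(T+\beta_\sigma)$ of $Y_1=0$ differ by at least $c/\sqrt n$. The two laws of $(X_2,\dots,X_n)$ have bounded divergence. Hence, with probability at least $c$, we have $X_1=0$ and both signs have posterior probability at least $c$. Pinsker's inequality gives $I(\sigma;Y_1|X)\ge c/n$.

For the other bounds let $\beta=1/\Lambda$, let $\xi$ be of order $\Lambda$, and set

$$p_\sigma(\lambda)=\beta e^{-\beta\lambda}(1+\sigma f(\lambda)),\qquad f(\lambda)=\tfrac12\big(J(\xi\lambda)-e^{-\xi/\beta}\big).$$

These are densities by (3). Under the unperturbed prior $p_0$, let $P_0$ be the law of $(X_1,Y_1)$, let $H$ be the entropy of $Y_1$ given $X_1$, and let $F_t(y)=E[f(\lambda_1)|N_1(t)=y]$. By (3),

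$$|F_t(y)|\le e^{-\xi/(2(t+\beta))}\le Ce^{-\xi/(2t)},\qquad1\le t\le T.$$

Given $\sigma$, the pair $(X_1,Y_1)$ has density $1+\sigma F_T(x+y)$ relative to $P_0$, and $X_1$ has density $1+\sigma F_1(x)$.

*The benchmark.* The function $(H_++H_-)/2$ has minimum $H$, attained at $(1,\beta)$. With $\Psi$ the digamma function, $\partial_\alpha\log P_G=\Psi(x+y+\alpha)-\Psi(x+\alpha)+\text{const}$. Also $\frac{d}{dt}E_\lambda\Psi(N(t)+1)=(1-e^{-t\lambda})/t$. Therefore $\partial_\alpha H_\sigma(1,\beta)=\sigma b$, where

$$b=\frac12\int_1^T\frac{\beta}{t(t+\beta)}\big(e^{-\xi/(t+\beta)}-e^{-\xi/\beta}\big)dt\ge c\Lambda^{-2}e^{-\xi/T}.$$

The inequality comes from the range $t\ge T-1/\xi$. For $\alpha\ge1/2$ we have $\partial_\alpha^2H_\sigma\le\Psi'(1/2)<5$. Taking $\alpha=1-\sigma b/5$ gives

$$\tfrac12(\inf H_++\inf H_-)\le H-b^2/10.\tag{5}$$

*Arbitrary predictors.* Let $m=E[\sigma|X_2,\dots,X_n]$. Pinsker's inequality and the $\chi^2$ bound give

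$$Em^2\le2I(\sigma;X_2,\dots,X_n)\le Cne^{-\xi}.$$

Given the other counts, $(X_1,Y_1)$ has density $1+mF_T$. Hence

$$-E\log Q_1(Y_1)\ge H-I(X_1,Y_1;X_2,\dots,X_n)\ge H-Cne^{-\xi-\xi/T},$$

and likewise for every source. By (4) and (5), the worst regret is at least $e^{-2\xi/T}(c\Lambda^{-4}-Cne^{-\xi s/T})$. Choose $e^{\xi s/T}=n\Lambda^5$.

*Held-out fitting.* The right side of (4) now equals $\langle E[H_\sigma(\hat\alpha_i,\hat\beta_i)-\inf H_\sigma]\rangle$. The two functions $H_\pm-\inf H_\pm$ are nonnegative, and by (5) their sum is at least $b^2/5$ everywhere. Choose $e^\xi=n\Lambda$. The total variation distance between the two laws of the held-out counts then tends to zero, so the worst regret is at least $cb^2$. □

## 4. Generalized $P_G$ with a Laguerre Correction

We build the predictor through (1). Fix $t\in(1,T]$ and write

$$\mu_i=t\lambda_i,\quad N_i=N_i(t),\quad M=\langle\mu\rangle,\quad M_+=M+\tfrac1n,\quad\hat M=t\big(\langle X\rangle+\tfrac1n\big).$$

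The index $i$ is often suppressed. For $\alpha>0$ put

$$\varphi(y)=\frac{\alpha}{y+\alpha},\quad\psi(y)=y\varphi(y),\quad w=1-\varphi(M),\quad\hat w=1-\varphi(\hat M),\quad\delta_\alpha(y)=\hat w\,(y+\alpha).$$

We also put $\delta_\infty=\hat M$. The average risk of a multiple of $y+\alpha$ is smallest for the multiplier $w$. This risk and its logarithmic derivative are

$$r(\alpha)=\langle E\,\ell(\mu,w(N+\alpha))\rangle,\qquad g(\alpha)=\alpha r'(\alpha)=\psi(M)-\langle\mu E\varphi(N)\rangle.$$

By the equality case of (1), it suffices to compete with $\inf r$ at every $t$.

### 4.1. Residuals and Their Estimates

For a function $f$ on the counts, define

$$D_0(f)=\langle Ef(N)\rangle,\qquad D_1(f)=\langle E[Nf(N)]\rangle,\qquad D_2(f)=\langle\mu Ef(N)\rangle,$$

$$\nabla_\alpha(f)=\hat w\alpha D_0(f)+\hat wD_1(f)-D_2(f).$$

The residual $\nabla_\alpha(f)$ is the first-order change of risk when the rule $\delta_\alpha$, held fixed, is multiplied by $1+f$.

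The Good–Toulmin operator

$$Sf(x)=\sum_{j=0}^x\binom xj t^j(1-t)^{x-j}f(j)$$

satisfies $E\,Sf(X_i)=Ef(N_i)$ for $f$ of polynomial growth. It maps $z^y$ to $(1-t+tz)^x$, and $yf(y)$ to $x[Sf(x)+(t-1)Sf(x-1)]$. Thus

$$\hat D_0(f)=\langle Sf(X)\rangle,\qquad\hat D_1(f)=\langle S[yf](X)\rangle,\qquad\hat D_2(f)=\langle tX\,Sf(X-1)\rangle$$

are unbiased. Let $\hat\nabla_\alpha$ be $\nabla_\alpha$ with each $D_j$ replaced by $\hat D_j$.

For a large constant $K=K(s)$ and large $n$, set

$$U=\frac{\Lambda}{\max(2,s)},\quad\varepsilon=e^{-2U}=n^{-\min(1,2/s)},\quad R=\Lambda^K,\quad\rho=R^{T+1}\varepsilon,$$

$$\kappa=1-\frac1\Lambda,\quad\kappa_t=1-\frac t\Lambda,\quad\omega(u)=e^{-u}\min(1,Re^{-u}).$$

The choice of $U$ ensures that

$$e^{(T-3)u}/n\le\varepsilon\qquad(0\le u\le U).\tag{6}$$

We test the residual against the functions

$$B_u(y)=\kappa^y\big(L_y(u)-1+yu\big),$$

which vanish at $y=0,1$. Write $d_\alpha(u)=\nabla_\alpha(B_u)/(1+\alpha)^3$ and $\hat d_\alpha(u)=\hat\nabla_\alpha(B_u)/(1+\alpha)^3$. The share of sources that these tests can see is measured by

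$$\hat\Pi=\rho+\langle\kappa_t^X\mathbf 1_{X\ge2}\rangle.$$

### 4.2. The Predictor

**Step 1: fit the shape.** The natural estimate $\hat\nabla_\alpha(\varphi)$ of $g(\alpha)$ is too noisy, so we remove its high frequencies. With $p=\kappa/(\kappa-z)$, let

$$m_\alpha(u)=\int_0^{1-1/t}\alpha z^{\alpha-1}pe^{-pu}dz,\qquad\varphi^\flat=\varphi-\int_{\log R}^\infty B_u\,m_\alpha(u)\,du,\qquad\hat g(\alpha)=\hat\nabla_\alpha(\varphi^\flat).$$

A grid point $\alpha=e^{j/n}/n$, $j=0,1,\dots$, is *eligible* if $\alpha\le2$ or $\hat M/n^2\le\alpha\le n^2\hat M$. Let $\hat\alpha$ be the largest eligible point with $\hat g(\alpha)\le-\rho$, or $1/n$ if there is none.

**Step 2: correct the model.** Put

$$k(y)=-\frac{1}{R^{1/4}(1+\hat\alpha)\hat\Pi}\int_0^U\hat d_{\hat\alpha}(u)B_u(y)\,\omega(u)\,du.\tag{7}$$

**Step 3: clip.** Let $\hat\delta_t(y)$ be the point of $\{d\ge1/n:|\sqrt d-\sqrt y|\le\Lambda\}$ nearest to $\delta_{\hat\alpha}(y)(1+k(y))$.

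The predictor $\hat Q$ is obtained from $\hat\delta_t$ as in (1). It uses only $X$, $n$ and $s$. For the finitely many small $n$ we use the flat prior instead.

## 5. Expected Divergence of the Corrected Model

**Theorem 3** *For every $s>0$ there are constants $C_1,C_2$ such that, for all $n\ge2$ and all $\lambda\in(0,\infty)^n$,*

$$\mathrm{Reg}(\hat Q,\lambda)\le C_1(\log n)^{C_2}\,n^{-\min(1,2/s)}.$$

We write $a\lesssim b$ for $a\le C\Lambda^Cb$, where $C$ depends only on $s$, and in particular not on $K$, $t$ or the rates. The constant $K$ is chosen last, so that $R^{1/4}$ outweighs each of the finitely many hidden factors. Then $n$ is taken large.

### 5.1. Curvature and Available Gain

Put

$$\zeta=w(1-w),\qquad V_i=\mu_iE(\varphi(N_i)-\varphi(M))^2,\qquad V=\langle V_i\rangle.$$

**Lemma 1**

*(a) The risk $r$ is convex in $1-w$ and has a unique minimizer $\alpha_*\in(0,\infty]$. The ratio $g/\zeta$ increases, and $\alpha g'=V+(2w-1)g$. The function $\log V$ is 2-Lipschitz in $\log\alpha$, and*

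$$|g(\alpha)|\ge cV(\alpha)\min\{1,|\log(\alpha/\alpha_*)|\}.\tag{8}$$

*(b) Always $-1\le g\le\alpha$, and $g\ge-2\zeta$ for $\alpha\ge2$. For $\alpha\le2\alpha_*$ we have $V+|g|\le C$, and also $V\le C\zeta$ if $\alpha\ge8$.*

*(c) Each $V_i$ is at least as large as each of*

$$\frac{\mu^2\alpha^2}{(1+\mu+\alpha)^4},\qquad\frac{\mu e^{-\mu}(1-e^{-\mu})}{(1+\alpha)^2},\qquad\mu e^{-\mu}w^2.$$

Proof: (a) With $\theta=1-w$, the rule $w(N+\alpha)$ equals $N+\theta(M-N)$. We have $d\theta/d\log\alpha=\zeta$, $r_\theta=g/\zeta$ and $r_{\theta\theta}=V/\zeta^2>0$. Also $r\to\infty$ as $\alpha\to0$. The derivatives of $\log|\varphi(N)-\varphi(M)|$ and $\log\zeta$ with respect to $\log\alpha$ lie in $[-1,1]$. Integrating $d(g/\zeta)/d\log\alpha=V/\zeta$ towards $\alpha_*$ gives (8).

(b) Clearly $g\le\psi(M)\le\alpha$. The identity

$$\varphi(y)=\varphi(\mu)-\varphi(\mu)\frac{y-\mu}{\mu+\alpha}+\varphi(y)\frac{(y-\mu)^2}{(\mu+\alpha)^2}\tag{9}$$

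gives $\mu E\varphi(N)\le\psi(\mu)+1$. Since $\psi$ is concave, $g\ge-1$. For $\alpha\ge2$, Jensen's inequality gives

$$\langle\mu E\varphi(N)\rangle=\Big\langle E\frac{\alpha N}{N+\alpha-1}\Big\rangle\le\frac{\alpha M}{M+\alpha-1},$$

so $g\ge-2\zeta$. For $\alpha\le2\alpha_*$, part (a) gives $V(\alpha)\le-Cg(\alpha/4)$. This and the equation for $g'$ yield the remaining claims.

(c) We have

$$V_i\ge\mu\operatorname{Var}\varphi(N)\ge\operatorname{Cov}(\varphi(N),N)^2=\mu^2\big(E[\varphi(N)-\varphi(N+1)]\big)^2.$$

Jensen's inequality gives the first bound. The second follows by separating $N=0$ from $N\ge1$ in the variance. The third is the term $N=0$ of $V_i$. □

Splitting at $\mu=2\Lambda$, part (c) shows that, for each fixed $j\ge2$,

$$\mu^je^{-\mu}\lesssim(1+\alpha)^2V_i+1/n.\tag{10}$$

Let $\pi_i=E[\kappa_t^{X_i};X_i\ge2]$, and define

$$\Pi=\rho+\langle\pi_i\rangle,\qquad\Pi_\alpha=\frac{\Pi}{(1+\alpha)^2},\qquad\gamma_\alpha=\frac1{\Pi_\alpha}\int_0^Ud_\alpha^2\,\omega\,du.$$

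The quantity $\gamma_\alpha$ measures the gain available to Step 2. Both $\pi_i$ and $E[\kappa^{N_i};N_i\ge2]$ are within constant factors of $\min(1,\mu_i)^2e^{-\mu_i/\Lambda}$. Splitting at $\mu=2\Lambda^2$ gives, for fixed $j$,

$$\langle(1+\mu_i)^j\pi_i\rangle\lesssim\Pi.\tag{11}$$

**Lemma 2**

*(a) For all $u\ge0$, $|D_j(B_u)|\lesssim u^2\Pi$. Hence $|d_\alpha(u)|\lesssim u^2\Pi_\alpha$ and $\gamma_\alpha\lesssim\Pi_\alpha$.*

*(b) If $\alpha\ge1/2$ or $w\le1/4$, then $\Pi_\alpha\lesssim V(\alpha)+\rho$.*

*(c) If $\alpha'\le1$, then $\Pi_\alpha\lesssim V(\alpha)+\gamma_{\alpha'}+\rho$ for every $\alpha$.*

Proof: (a) By (2), $EB_u(N)=e^{-\mu/\Lambda}(J(\kappa\mu u)-1+\kappa\mu u)$. Also $E[NB_u(N)]=\mu(1+\partial_\mu)EB_u(N)$. Now use $|J''|\le1$ and (11).

(b) For $\alpha\ge1/2$, combine $\pi_i\lesssim\mu^2/(1+\mu)^4$ with the first bound of Lemma 1(c). Otherwise $\varphi(M)-\varphi(N)\ge\frac34-\frac13$ for $N\ge1$, so $V_i\ge c\mu(1-e^{-\mu})\ge c\pi_i$.

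(c) Let $p_j=\langle P(j|\mu)\rangle$ and $b^2=\int_0^\infty d_{\alpha'}^2e^{-u}du$. For $j\ge2$, orthonormality gives $\int L_j(u)B_u(y)e^{-u}du=\kappa^j\mathbf 1_{y=j}$. Applying $\nabla_{\alpha'}$ and the Cauchy–Schwarz inequality,

$$\kappa^j\,|\delta_{\alpha'}(j)p_j-(j+1)p_{j+1}|\le8b.$$

Since $\delta_{\alpha'}(j)\le j+1$, induction gives $\kappa^jp_j\le p_2+8jb$. Sum this over $2\le j\le\Lambda^2$. The remaining terms total at most $1/n$, so $\Pi\lesssim p_2+b+\rho$.

Splitting the integral at $\log R$ and using (a), we get $b^2\lesssim\gamma_{\alpha'}\Pi+\Pi^2/R$. Hence $\Pi\lesssim p_2+\gamma_{\alpha'}+\rho$. Finally, bound $p_2$ by (10). □

### 5.2. Fluctuations

Let $\mathcal L(\delta)=\langle\ell(\mu,\delta(N))\rangle$ be the realized loss. Put

$$\alpha_\circ=\max(\alpha_*,1/n),\qquad\tilde g(\alpha)=\alpha\,\partial_\alpha\mathcal L(\delta_\alpha),\qquad W=\int_{1/n}^{\max(1,2\alpha_*)}(|\tilde g|-2|g|)_+\frac{d\alpha}\alpha.$$

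Define $\eta(u)$ by

$$\sum_j|\hat D_j(B_u)-D_j(B_u)|=\eta(u)\,e^{Tu/2}\sqrt{\Pi/n}.\tag{12}$$

The next lemma is proved in Appendix A.

**Lemma 3** *We have*

$$EW\lesssim\frac1n,\qquad E\mathcal L(\delta_{\alpha_\circ})-\inf r\lesssim\frac1n,\qquad E\int_0^U\eta^2du\lesssim1.$$

*On an event $\Omega$ of probability at least $1-n^{-6}$, the following hold.*

*(a) $\hat M\lesssim M_+\lesssim\hat M$, and $|\hat w-w|\lesssim(nM_+)^{-1/2}$ for all $\alpha\ge1/n$. Also $|\sqrt{N_i}-\sqrt{\mu_i}|\le\Lambda$ for all $i$.*

*(b) $|\hat\Pi-\Pi|\lesssim\sqrt{\Pi/n}$ and $\int_0^U\eta^2du\lesssim1$.*

*(c) For every $\alpha$, and every $f$ with $|f(y)|\le A\kappa^y(1+y)\mathbf 1_{y\ge2}$,*

$$\big\langle(\delta_\alpha(N)-\mu)f(N)+\mu f(N)^2\big\rangle-\nabla_\alpha(f)\lesssim(1+\alpha)^2\Pi A^2+1/n.$$

*(d) At every eligible $\alpha$,*

$$|\hat g-g|\lesssim R^{-1/2}\sqrt{(\gamma_\alpha+\rho)(V+\Pi_\alpha+\rho)}\lesssim R^{-1/2}(V+\Pi_\alpha+\rho).$$

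### 5.3. Proof of Theorem 3

We work on $\Omega$ and write

$$\gamma=\gamma_{\hat\alpha},\qquad\tau=\rho+R^{-1/2}\gamma,\qquad\Delta=r(\hat\alpha)-r(\alpha_\circ).$$

We show that Step 1 loses at most about $\tau$, while Step 2 gains $R^{-1/4}\gamma/2$, up to a term of mean zero and a further error of order $\tau$.

**Loss in Step 1.** By Lemma 2(b,c),

$$\Pi_\alpha\lesssim V(\alpha)+\gamma+\rho\qquad\text{if }\alpha\ge\hat\alpha/2\text{ or }\hat\alpha\le1.\tag{13}$$

Let $\alpha^+=e^{1/n}\hat\alpha$ be the next grid point. Lemma 2(a) gives $|d_{\alpha^+}-d_{\hat\alpha}|\lesssim u^2\Pi_{\hat\alpha}/n$, so $\gamma_{\alpha^+}\lesssim\gamma+\rho$. At eligible points, Lemma 3(d) therefore yields

$$|\hat g-g|\lesssim R^{-1/2}V+\tau\quad(\alpha\ge\hat\alpha),\qquad|\hat g-g|\lesssim\sqrt{\tau V}+\tau\quad(\alpha=\hat\alpha,\alpha^+).\tag{14}$$

At eligible points above $\hat\alpha$ we have $\hat g>-\rho$. At ineligible grid points, Lemma 3(a) gives $\zeta\lesssim n^{-2}$, so $g\ge-\rho$ by Lemma 1(b).

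We claim that $\Delta\lesssim\tau$. We may assume $\hat\alpha\ne\alpha_\circ$. Then $\hat\alpha>\alpha_*$ forces $\hat\alpha>1/n$, and hence $\hat g(\hat\alpha)\le-\rho$.

*Case $\hat\alpha\le\alpha_*/2$.* At grid points in $(\hat\alpha,3\alpha_*/4]$, (8) and (14) give $cV\le|g|\lesssim R^{-1/2}V+\tau$. Thus $|g|+V\lesssim\tau$ there. The equation for $g'$ extends the bound $|g|\lesssim\tau$ to $[\hat\alpha,\alpha_*/2]$, and monotonicity of $g/\zeta$ extends it to $[\hat\alpha,\alpha_*]$.

The set of $\alpha\ge1/n$ with $\alpha\le2$ or $\zeta\ge1/n$ has logarithmic length $O(\Lambda)$. On the rest of $[\hat\alpha,\alpha_*]$ we have $\int|g|\,d\alpha/\alpha\le\int2\zeta\,d\alpha/\alpha\le C/n$. Hence $\Delta\lesssim\tau$.

*Case $\alpha_*/2<\hat\alpha\le2\alpha_*$.* Here $|g(\hat\alpha)|\lesssim\sqrt{\tau V}+\tau$. For $\hat\alpha>\alpha_*$ this follows from $\hat g(\hat\alpha)<0$ and (14). For $\hat\alpha<\alpha_*$ it follows from the lower bound on $g(\alpha^+)$, since $|g(\alpha^+)-g(\hat\alpha)|\le C/n$. Lemma 1(a) now gives

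$$\Delta\le C|g(\hat\alpha)|\min\{1,|g(\hat\alpha)|/V(\hat\alpha)\}\lesssim\tau.$$

*Case $\hat\alpha>2\alpha_*$.* At $\hat\alpha$ we have

$$cV+\rho\le g+\rho\le|\hat g-g|\lesssim R^{-1/2}(V+\Pi_{\hat\alpha}+\rho).$$

This contradicts Lemma 2(b) unless $\hat\alpha<1/2$ and $w>1/4$. In that event (14) gives $g(\hat\alpha)\lesssim\tau$, and convexity in $1-w$ gives $\Delta\le g(\hat\alpha)/w\lesssim\tau$.

In all cases $\hat\alpha\le\max(1,2\alpha_*)$, and $g$ has constant sign between $\hat\alpha$ and $\alpha_\circ$. Consequently

$$\mathcal L(\delta_{\hat\alpha})\le\mathcal L(\delta_{\alpha_\circ})+W+2\Delta,\qquad\Delta\lesssim\tau.\tag{15}$$

**Gain in Step 2.** Write $d=d_{\hat\alpha}$ and $\hat d=\hat d_{\hat\alpha}$. Since $n\Pi\ge R^2$, Lemma 3(b) gives $\Pi/2\le\hat\Pi\le2\Pi$. By (12) and (6),

$$\int_0^U\hat d^{\,2}\omega^2e^u\,du\le2\gamma\Pi_{\hat\alpha}+\frac{2R^2\Pi_{\hat\alpha}}n\int_0^Ue^{(T-3)u}\eta^2du\lesssim\Pi_{\hat\alpha}(\gamma+\rho).\tag{16}$$

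This is where the threshold $T=3$, that is $s=2$, arises.

Apply the Cauchy–Schwarz inequality to (7), using $\int B_u(y)^2e^{-u}du\le C\kappa^{2y}(1+y)^2$. This gives $|k(y)|\le A\kappa^y(1+y)\mathbf 1_{y\ge2}$ with

$$(1+\hat\alpha)^2\Pi A^2\lesssim R^{-1/2}(\gamma+\rho)\le\tau.$$

Since $\gamma+\rho\lesssim\Pi$, we get $\sup|k|\lesssim R^{-1/4}$, so $|k|\le1/2$. For such $k$,

$$\ell(\mu,\delta(1+k))-\ell(\mu,\delta)\le(\delta-\mu)k+\mu k^2.$$

By (7), $\nabla_{\hat\alpha}(k)=-R^{-1/4}(\gamma\Pi/\hat\Pi+Z)$, where

$$Z=\frac{(1+\hat\alpha)^2}{\hat\Pi}\int_0^Ud\,(\hat d-d)\,\omega\,du.$$

Lemma 3(c) therefore yields

$$\mathcal L\big(\delta_{\hat\alpha}(1+k)\big)-\mathcal L(\delta_{\hat\alpha})+R^{-1/4}(\gamma/2+Z)\lesssim\tau.\tag{17}$$

**The cross term.** We compare $Z$ with a variable of mean zero. The variables

$$\Xi_{jl}=\int_0^UD_j(B_u)\big(\hat D_l(B_u)-D_l(B_u)\big)\omega\,du$$

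have mean zero. Lemma 2(a), (12) and (6) give $|\Xi_{jl}|\lesssim\Pi\sqrt{\Pi\rho}$, both on $\Omega$ and in $L^2$. With $(c_0,c_1,c_2)=(v\alpha,v,-1)$, define

$$Z(\alpha,v,p)=\frac1{p(1+\alpha)^4}\sum_{j,l}c_jc_l\,\Xi_{jl}.$$

Then $Z=Z(\hat\alpha,\hat w,\hat\Pi)$. For $v\in[0,1]$ and $p\in[\Pi/2,2\Pi]$, this function and its derivatives in $\log\alpha$, $v$ and $\log p$ are $\lesssim\sqrt{\rho\Pi_\alpha}$ in absolute value.

Put $Z_\circ=Z(\alpha_\circ,w(\alpha_\circ),\Pi)$, with $Z_\circ=0$ if $\alpha_\circ=\infty$. Its arguments are deterministic, so $EZ_\circ=0$.

By Lemma 3(a,b) and $\Pi\le\rho+M$, replacing $(\hat w,\hat\Pi)$ by $(w(\hat\alpha),\Pi)$ changes $Z$ by $\lesssim\rho$. Let $a=\min\{1,|\log(\hat\alpha/\alpha_\circ)|\}$. Replacing $\hat\alpha$ by $\alpha_\circ$ then changes it by $\lesssim a\sqrt{\rho(\Pi_{\hat\alpha}+\Pi_{\alpha_\circ})}$. Integrating (8) gives $a^2(V(\hat\alpha)+V(\alpha_\circ))\le C\Delta$. Also (13) applies at both points, since $\hat\alpha\le\max(1,2\alpha_*)$. Thus

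$$R^{-1/4}|Z-Z_\circ|\lesssim R^{-1/4}\sqrt{\rho(\gamma+\rho)}\lesssim\tau.\tag{18}$$

**Clipping and conclusion.** On $\Omega$, the interval $\{d\ge0:|\sqrt d-\sqrt{N_i}|\le\Lambda\}$ contains $\mu_i$. Projection onto it cannot increase the loss, and raising a value to $1/n$ costs at most $1/n$.

Now combine (15), (17) and (18). The gain $R^{-1/4}\gamma/2$ absorbs all terms $\lesssim R^{-1/2}\gamma$. Hence, on $\Omega$,

$$\mathcal L(\hat\delta_t)-\mathcal L(\delta_{\alpha_\circ})-W+R^{-1/4}Z_\circ\lesssim\rho.$$

For $d\ge1/n$ and $b=|\sqrt\mu-\sqrt d|$ we have $\ell(\mu,d)\le(\mu-d)^2/d\le b^2(2+\sqrt n\,b)^2$. Step 3 and the tail bound (A1) below thus give $\|\mathcal L(\hat\delta_t)\|_2\lesssim n$. Also $\|Z_\circ\|_2\lesssim1$. So the complement of $\Omega$ contributes $\lesssim n^{-2}$ to the expectation of either variable.

Since $W$ and $\mathcal L$ are nonnegative, Lemma 3 gives $E\mathcal L(\hat\delta_t)-\inf r\lesssim\rho$, uniformly in $t$. Integration in (1) completes the proof. □

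## 6. Discussion and Conclusion

Theorems 2 and 3 determine the minimax regret up to logarithmic factors:

$$\mathcal R_n(s)=n^{-\min(1,2/s)}(\log n)^{O(1)}.$$

In the setting $s=1$ of [1], the lack of replicates costs at most logarithmic factors over the parametric rate. One predictor comes within $(\log n)^{O(1)}/n$ of every gamma prior, at every configuration of rates. It thus keeps the gain at low rates found in [1] and avoids the linear cost at high rates. Type II maximum likelihood has no such guarantee.

For $1<s\le2$ the nearly parametric rate persists, although held-out fitting of the hyperparameters is polynomially slower. The reason is that the noise of the correction enters the expected loss essentially through its square, with the weight $e^{-3u}$ in (16). Leaving a misspecified model is known to help in other prediction problems [16]. Here it doubles the range over which extrapolation is nearly free.

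We have not determined the exact logarithmic factors. The constants in $\hat Q$ were chosen to make the proof simple, and we make no claim about its performance at moderate $n$.

## Appendix A

We prove Lemma 3. Write $\|\cdot\|$ for the $L^\Lambda$ norm. By Markov's inequality, $|\xi|\le e^{10}\|\xi\|$ outside an event of probability $n^{-10}$. The event $\Omega$ is obtained by applying this to the $O(n\Lambda)$ variables below, and by applying (A1) to each $N_i$.

**1. Basic estimates and part (a).** For a Poisson variable $N$ with mean $\nu$, the Chernoff bound gives

$$\Pr(|\sqrt N-\sqrt\nu|\ge a)\le2e^{-a^2}.\tag{A1}$$

Hence $(N-\nu)/\sqrt{\nu+1}$, the ratio $(N+1)/(\nu+1)$ and its reciprocal all have $L^q$ norms $\lesssim1$ for $q\le C\Lambda$.

Apply this to the total counts. In these norms, $\chi=\max(\hat M/M_+,M_+/\hat M)\lesssim1$, while $\hat M-M$ and $\langle N\rangle-M$ are $\lesssim\sqrt{M_+/n}$. For $\alpha\ge1/n$,

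$$|\hat w-w|\le2\chi\,\zeta_+\frac{|\hat M-M|}{M_+},\qquad\zeta_+=\frac{\alpha M_+}{(M_++\alpha)^2}.$$

This proves (a), and also

$$\big\|\,|\hat w-w|\,(|\hat M-M|+|\langle N\rangle-M|)\,\big\|\lesssim\zeta_+/n.\tag{A2}$$

Rosenthal's inequality [17] states that, for independent centred $\xi_i$ and $q\ge2$,

$$\Big\|\sum\xi_i\Big\|_q\le Cq\Big[\Big(\sum E\xi_i^2\Big)^{1/2}+\Big(\sum E|\xi_i|^q\Big)^{1/q}\Big].$$

With $q=\Lambda$ it gives

$$\|\langle\xi_i\rangle\|\lesssim\sqrt{\langle E\xi_i^2\rangle/n}+\max_i\|\xi_i\|/n.\tag{A3}$$

Suppose $|f_i(x)|\le(1+\mu_i)\kappa_t^{x/2}\mathbf 1_{x\ge2}$. Then $\|f_i(X_i)\|\le(1+\mu_i)e^{-c\mu_i/\Lambda}\lesssim1$, so (11) and (A3) yield

$$\|\langle f_i(X_i)-Ef_i(X_i)\rangle\|\lesssim\sqrt{\Pi/n}.\tag{A4}$$

The same holds with $(N_i,\kappa)$ in place of $(X_i,\kappa_t)$.

**2. Parts (b) and (c).** The bound for $\hat\Pi$ is an instance of (A4). By (2) and completeness of the Poisson family, $S$ maps $\kappa^yL_y(u)$ to $\kappa_t^xL_x(t\kappa u/\kappa_t)$. Since $t\kappa/\kappa_t\le T+C/\Lambda$,

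$$|SB_u(x)|\lesssim e^{Tu/2}\kappa_t^x(1+x)\mathbf 1_{x\ge2}\qquad(u\le U).\tag{A5}$$

Thus $\|\eta(u)\|\lesssim1$ by (A4). Minkowski's inequality gives both claims about $\int\eta^2$.

For (c), the linear term differs from $\nabla_\alpha(f)$ by at most

$$A(1+\alpha)\sum_{j=0}^1\sum_{y\ge2}\kappa^y(1+y)^2\,\big|\big\langle\mu^j(\mathbf 1_{N=y}-P(y|\mu))\big\rangle\big|.$$

The double sum involves neither $f$ nor $\alpha$. By (A4), its $y$-th term has norm $\lesssim\kappa^{y/2}(1+y)^2\sqrt{\Pi/n}$, so the sum has norm $\lesssim\sqrt{\Pi/n}$. The quadratic term is $\lesssim A^2\langle\mu\kappa^N\mathbf 1_{N\ge2}\rangle\lesssim A^2\Pi$. Part (c) follows from $A(1+\alpha)\sqrt{\Pi/n}\le(1+\alpha)^2\Pi A^2+1/n$.

**3. Part (d): decomposition.** By (a), the eligible points lie in the deterministic set $[1/n,2]\cup[M_+/n^3,n^3M_+]$, which contains $O(n\Lambda)$ grid points. Fix one of them.

We have $0\le m_\alpha(u)\le C(1-1/T)^\alpha e^{-u}\le Ce^{-u}(1+\alpha)^{-3}$. Since $\varphi(y)=\int_0^1\alpha z^{\alpha-1+y}dz$, (2) gives $\varphi^\flat=\varphi_0+\varphi_1$, where

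$$\varphi_0(y)=\int_{1-1/t}^1\alpha z^{\alpha-1+y}dz,\qquad\varphi_1(y)=\int_0^{\log R}B_u(y)\,m_\alpha\,du+\kappa^y\int_0^\infty(1-yu)\,m_\alpha\,du.$$

Note that $\varphi^\flat=\varphi$ at $y=0,1$, and that $S[(y+\alpha)\varphi_0](x)=\alpha$ for $x\ge1$. Therefore

$$\hat g=\psi(\hat M)-\langle h(X)\rangle+\hat w\langle f_1(X)\rangle-\langle f_2(X)\rangle.$$

Here $h(x)=tx$ for $x\le1$, and $h(x)=tx\,S\varphi_0(x-1)$ for $x\ge2$. The deterministic functions $f_1,f_2$ come from $\varphi_1$, and by (A5) they satisfy

$$|f_j(x)|\lesssim R^{T/2}\kappa_t^{x/2}\mathbf 1_{x\ge2}/(1+\alpha).$$

The $\hat D_j$ are unbiased, and $\nabla_\alpha(\varphi)=g+\psi(\hat M)-\psi(M)$. Hence $\hat g-g$ is the sum of three terms:

$$\nabla_\alpha(\varphi^\flat-\varphi),\qquad\hat w\langle f_1-Ef_1\rangle-\langle f_2-Ef_2\rangle,\qquad\psi(\hat M)-\psi(M)-\langle h-Eh\rangle.$$

Splitting at $U$, the first has absolute value

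$$\lesssim\int_{\log R}^\infty|d_\alpha|e^{-u}du\lesssim R^{-1/2}\sqrt{\gamma_\alpha\Pi_\alpha}+\sqrt\varepsilon\,\Pi_\alpha.$$

By (A4), the second has norm $\lesssim R^{T/2}\sqrt{\Pi_\alpha/n}\le R^{-1/2}\sqrt{\rho\Pi_\alpha}$. To prove (d), it remains to show that the third has norm $\lesssim\sqrt{(V+\Pi_\alpha)/n}+1/n$.

**4. Part (d): the third term.** For $0\le v<1$ we can write $(1-tv)_+=(1-v)^t(1-\vartheta)$ with $0\le\vartheta\le\min(1,Cv^2)$. So, for $x\ge2$,

$$0\le\varphi(t(x-1))-S\varphi_0(x-1)\le Cx\int_0^1\alpha v^2(1-v)^{\alpha-1+t(x-1)}dv\le\frac{C\alpha}{(x+\alpha)^2}.$$

The same final bound holds for $\varphi(t(x-1))-\varphi(tx)$. Thus

$$|h(x)-\psi(tx)|\le\frac{Cx\alpha}{(x+\alpha)^2}\qquad(x\ge2).\tag{A6}$$

We have $\psi(\hat M)-\psi(M)=\varphi(M)\varphi(\hat M)(\hat M-M)$. By (A2), the third term is therefore $-\langle\xi_i\rangle$ up to a remainder of norm $\lesssim1/n$, where $\xi_i$ is the centred version of $h(X_i)-\varphi(M)^2tX_i$.

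Suppose $\mu\ge1$. Each of the events $N\ge\mu$ and $N\le\mu$ has probability at least $c$, and $\varphi$ is monotone. Together with Lemma 1(c), this gives

$$\sqrt\mu\,|\varphi(\mu)-\varphi(M)|+\frac{\mu\alpha}{(\mu+\alpha)^2}\le C\sqrt{V_i}.\tag{A7}$$

Up to an additive constant, $\xi_i$ equals

$$\big(\varphi(\mu)^2-\varphi(M)^2\big)(tX-\mu)-\varphi(\mu)^2\frac{(tX-\mu)^2}{tX+\alpha}+\big(h(X)-\psi(tX)\big).$$

By (A1), (A6) and (A7), each term has norm $\lesssim\sqrt{V_i}$, except for the last term on the event $X=1$. There it is at most $C/(1+\alpha)$, and the event has probability at most $C\pi_i$.

Suppose $\mu<1$. Up to a constant, $\xi_i=(1-\varphi(M)^2)tX+(h(X)-tX)$. The first term has variance at most $C\mu w^2\le CV_i$. By (A6), the second is bounded by $CX^2\mathbf 1_{X\ge2}/(1+\alpha)$.

In both cases $E\xi_i^2\lesssim V_i+\pi_i/(1+\alpha)^2$ and $\|\xi_i\|\lesssim1+\sqrt{nV}$. Now (A3) gives the required bound.

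**5. The realized loss.** Differentiation gives

$$\tilde g=M\varphi(\hat M)-\langle\mu\varphi(N)\rangle+\hat w\varphi(\hat M)(\hat M-\langle N\rangle).$$

Use $M(\varphi(\hat M)-\varphi(M))=-w\varphi(\hat M)(\hat M-M)$ and (A2). It follows that $\tilde g-g=-\langle\xi_i'\rangle$ up to a remainder of norm $\lesssim\zeta_+/n$, where $\xi_i'$ is the centred version of $\mu\varphi(N)+\zeta N$.

For $\mu\ge1$, (9) writes this variable, up to a constant, as

$$\big[\zeta-\varphi(\mu)(1-\varphi(\mu))\big](N-\mu)+\mu\varphi(N)\frac{(N-\mu)^2}{(\mu+\alpha)^2}.$$

By (A7), both terms have second moment $\lesssim V_i$, except for the second term on the event $N=0$. That event contributes at most $\mu^4e^{-\mu}/(1+\alpha)^2$. For $\mu<1$, the bound $1-\varphi(N)\le N/(1+\alpha)$ shows that the variance is at most $C(\mu^3/(1+\alpha)^2+\mu w^2)\le CV_i$. Using (10), we obtain

$$\|\tilde g-g\|_2\lesssim\sqrt{\frac Vn}+\frac1n\Big(\zeta_++\frac1{1+\alpha}\Big).$$

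Since $E(|\xi|-a)_+\le\min(\|\xi\|_2,\|\xi\|_2^2/a)$,

$$E(|\tilde g|-2|g|)_+\lesssim\min\Big\{\sqrt{\frac Vn},\frac V{n|g|}\Big\}+\frac1n\Big(\zeta_++\frac1{1+\alpha}\Big).$$

The last term has integral $\lesssim1/n$ against $d\alpha/\alpha$. We split the integral of the minimum into three parts.

- Within a factor 2 of $\alpha_*$, the bounds $V\le C$ and (8) give $C\Lambda/n$.
- Where $\alpha\ge8$ and $\zeta<1/n$, the bound $V\le C\zeta$ gives $C/n$.
- The rest has logarithmic length $O(\Lambda)$, and there $V\le C|g|$.

Hence $EW\lesssim1/n$.

Finally, replacing $w$ by $\hat w$ in the rule $w(N+\alpha)$ changes the realized loss by

$$M\big(\hat w/w-1-\log(\hat w/w)\big)+(\hat w-w)(\langle N\rangle-M).$$

The ratio $\hat w/w$ lies between $1$ and $\hat M/M$, so the first term is at most $\ell(M,\hat M)\le(\hat M-M)^2/\hat M$. For $\alpha=\infty$ the whole change equals $\ell(M,\hat M)$. By the basic estimates and (A2), the expected change is $\lesssim1/n$. Since $r'\le1$, we also have $r(\alpha_\circ)\le\inf r+1/n$. This completes the proof. □
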